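# SHARED FUTURES IN PLACE OF A VALUE FUNCTION: GLOBAL SAMPLING UNDER STEP SUFFICIENCY, COVERAGE, AND BOUNDED INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimal KL-regularized policy and the sequence-level power distribution both weight a prefix by its value, a sum over all completions. Known guarantees for sampling them with a black-box language model rely on sequence-level coverage, an approximate value function, or a function class from which to learn one. We give conditions under which *shared futures*, short continuations scored after many prefixes, replace all three. Suppose that the latest reasoning step determines the unknown value up to a constant factor, that the target raises the probability of each step by at most a factor $C$, and that a prefix carries at most $I$ nats about the next step. For fixed accuracy, power exponent, and $C$, our decoder samples a $T$-step response from the global target using $e^{(1+o(1))CI}T^2$ generated steps, where $o(1)\to0$ as $I\to\infty$. Its number of scoring calls is also polynomial in $T$ and $e^{CI}$. It consults the reward only after generation ends, and the base model may succeed with probability as small as $C^{-T}$. For integer $C\ge3$, long horizons, and large step alphabets, both the exponent $CI$ and the factor $T^2$ are optimal. Sharing is essential: on a two-state family with a large step alphabet, our decoder makes $O(T^2\log T)$ calls, while every decoder that never places a step after a different prefix needs $2^{T-2}$.

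## 1 INTRODUCTION

How can a decoder know which prefixes to keep before any of them has been finished? The optimal policy of KL-regularized reinforcement learning (RL) and the power distribution of Karan & Du (2025) both answer through the *value* of a prefix. Comparing complete responses avoids computing this value, but costs a coverage coefficient that can be exponential in the response length (Huang et al., 2025). Backtracking and particle filtering have polynomial guarantees when a process reward model approximates the value (Rohatgi et al., 2025; Zhu & Lu, 2026; Golowich et al., 2026). A training-free decoder need not have such a model.

Can the base model supply what is missing? Shared-Future Polar Sampling (SFPS; Anonymous, 2027) generates a few short continuations and scores each of them after every candidate prefix. Its analysis covers the comparison inside one window, with a constant exponential in the window length. Its authors point out that this does not establish convergence to an RL policy or to the global power distribution. We reach those targets by using the same candidate–future matrix differently. **Instead of estimating the value of a prefix, we determine which other prefixes can replace it.**

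**From step coverage to visible value.** Suppose a few prefixes can together produce nearly all the steps that a prefix $h$ would produce. If useful steps are not too rare after $h$, those prefixes also produce some of the useful ones. If a step carries its value with it, their total value is then at least a fixed fraction of the value of $h$. Whether some prefixes cover another can be tested with likelihoods alone.

**From visible value to an allocation rule.** We repeatedly draw a *pivot* from the candidates that are still uncovered and share its futures with the whole population. A candidate that stays uncovered for longer receives more offspring. An information bound limits the number of pivots. The resulting allocation competes simultaneously with the ideal allocation for every value function that has the replacement property.

**Contributions and results.**

1. Under step sufficiency and step-level coverage $C$, we sample the global target to fixed accuracy with $O(CdT^2)$ generated steps, plus a term of lower order in $T$ (Theorem 5.2). Here $d\le O(C)\,e^{(1+o(1))CI}$ counts the prefixes that one step can tell apart. No states, features, or function class are given.
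2. Without any Markov condition, the decoder matches the particle-filter bound of Golowich et al. (2026), up to an explicit factor, for every process reward model that is *visible* in short futures. It never evaluates that model (Theorem 5.1).
3. For large step alphabets and long horizons, $CdT^2$ is optimal up to $\log^2 d$, and the exponent $CI$ is exact (Theorem 6.1 and Corollary 6.2). Without sharing, the cost can be exponential in $T$ even when $C$ and $I$ are constant (Theorem 6.3).

Earlier work is discussed in Appendix A. Proofs are in Appendices B–E.

## 2 Short futures and a global target: what must be preserved?

Fix a prompt and a base model $p$. A response consists of $T$ steps from a finite alphabet, where a step may be a token or a whole passage. A *prefix* is a string with positive probability under $p$, and $\mathcal H_t$ is the set of prefixes of length $t$. For $\alpha\ge1$ and a terminal reward $R\ge0$ that is not identically zero, define the target and the value by

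$$\pi(y)=\frac{p(y)^\alpha R(y)}{Z},\qquad V(h)=\sum_{y:\,hy\in\mathcal H_T}p(y\mid h)^\alpha R(hy). \tag{1}$$

Thus $\pi(x\mid h)=p(x\mid h)^\alpha V(hx)/V(h)$ whenever $V(h)>0$. The choice $R\equiv1$ gives power sampling. The choice $\alpha=1$, $R=e^{\mathrm{reward}/\beta}$ gives the optimal KL-regularized policy. With $\alpha=1$ and $R$ an indicator, $\pi$ is the base model conditioned on success.

A decoder may *generate* a step after a prefix, *score* a string by evaluating $p(y\mid h)$, and evaluate $R$ on complete responses. Arithmetic is exact and logarithms are natural.

> **Research question: what can replace the value function?**
> When do short shared continuations suffice to sample from $\pi$ at a cost polynomial in $T$?

Fix a window length $H$. For $h\in\mathcal H_t$, let $Q_h$ be the law of the next $\min\{H,T-t\}$ steps under $p$.

**Definition 2.1 (Distinguishable prefixes).** For $\gamma\in(0,1]$, let $d(\gamma)$ be the largest $m$ for which there are distinct prefixes $h_1,\dots,h_m$ of a common length $t<T$ with

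$$\frac1m\sum_y\max_i Q_{h_i}(y)\ge\gamma. \tag{2}$$

The left side is the best probability of identifying a uniformly chosen $h_i$ from one of its futures. Define the *information* $I$ as the largest mutual information between $h$ and $y\sim Q_h$, over all $t<T$ and all laws of $h$ on $\mathcal H_t$. Also put $K=\max_{t<T}\sum_y\max_{h\in\mathcal H_t}Q_h(y)$.

**Proposition 2.2 (Information limits distinguishability).** *For every $\gamma\in(0,1]$,*

$$d(\gamma)\le\min\Big\{\frac e\gamma\,e^{I/\gamma},\ \frac K\gamma\Big\}. \tag{3}$$

*Moreover, $K$ is at most the largest rank of the matrices $(Q_h(y))_{h\in\mathcal H_t,\,y}$.*

Small information does not mean that the model has few states. If each $Q_h$ is uniform on an arbitrary half of a large alphabet, then $I\le\log2$, although exponentially many of these laws can be far apart in total variation.

## 3 From step coverage to visible value

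For a set $S$ of prefixes of the same length as $h$, define their *envelope* and the *residual* of $h$ by

$$e_S(y)=\max_{a\in S}Q_a(y),\qquad r(h\mid S)=\sum_y\big(Q_h(y)-e_S(y)\big)_+, \tag{4}$$

with $e_\varnothing=0$. The residual is the part of the future of $h$ that $S$ leaves uncovered.

**Definition 3.1 (Visibility).** Fix $\gamma\in(0,1]$ and an integer $d\ge1$. A *guide* is any nonnegative function $U$ on prefixes. It is *$\Lambda$-visible at $h$* if every set $S$ of at most $d$ prefixes of length $|h|$ satisfies

$$r(h\mid S)<\gamma\quad\Longrightarrow\quad U(h)\le\Lambda\sum_{a\in S}U(a). \tag{5}$$

A visible guide may vary by arbitrarily large factors between prefixes. The definition only excludes an advantage that leaves almost no trace in the short future.

Two conditions make the true value visible. Fix a slack $\eta\in(0,1/8]$.

**Step sufficiency.** There is $A\ge1$ such that, for all prefixes $h,a$ of equal length and all steps $x$,

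$$p(x\mid a)\ge\eta\,p(x\mid h)>0\quad\Longrightarrow\quad V(hx)\le A\,V(ax). \tag{6}$$

Call an instance *step-Markov* if $p(\cdot\mid h)$ depends only on the length and last step of $h$, and $R$ depends only on the last step. Such instances satisfy Eq. (6) with $A=1$ for every $\eta$.

**Step coverage.** For $C\ge1$, call a step $x$ after $h$ *excessive* if $\pi(x\mid h)>C\,p(x\mid h)$. Let $\delta_C$ be the probability under $\pi$ that a response contains an excessive step. The action-level coverage assumption of Golowich et al. (2026) is $\delta_C=0$.

**Proposition 3.2 (Covered steps make the value visible).** *Assume Eq. (6), and take $H=1$ and $\gamma=(1-3\eta)/C$. Let $|h|<T$ and $V(h)>0$. If excessive steps have probability at most $\eta$ under $\pi(\cdot\mid h)$, then $V$ is $A\eta^{-\alpha}$-visible at $h$, for every $d$.*

## 4 From shared futures to an allocation rule

Fix thresholds $0<\gamma'<\gamma\le1$ and an integer $d\ge d(\gamma')$. Put $\Delta=(\gamma-\gamma')/2$. Consider candidates $h_1,\dots,h_N$ of equal length, with positive weights $w_i$. Repetitions are allowed.

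### 4.1 One pivot updates every residual

For every prefix $h$, adding $a$ to $S$ reduces the residual by

$$r(h\mid S)-r(h\mid S\cup\{a\})=\mathbb E_{y\sim Q_a}\,\phi_h(y),\qquad \phi_h(y)=\frac{\big(\min\{Q_h(y),Q_a(y)\}-e_S(y)\big)_+}{Q_a(y)}\in[0,1]. \tag{7}$$

The expectation is over futures of $a$ alone. One batch of them therefore serves all $N$ candidates, and each term is bounded whatever the window length.

**Algorithm 1** Pivot pass

1. Set $\mathcal A=\{1,\dots,N\}$, $S=\varnothing$, and $\hat r_i=1$, $\tau_i=0$ for all $i$.
2. Repeat for at most $d$ rounds, stopping when $\mathcal A=\varnothing$:
   - (a) Let $w(\mathcal A)=\sum_{j\in\mathcal A}w_j$. Add $1/w(\mathcal A)$ to $\tau_i$ for every $i\in\mathcal A$.
   - (b) Draw $j\in\mathcal A$ with probability $w_j/w(\mathcal A)$. The pivot is $a=h_j$.
   - (c) Draw $n$ independent futures from $Q_a$ and score them after every candidate.
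   - (d) For every $i$, subtract the sample mean of $\phi_{h_i}$ from $\hat r_i$.
   - (e) Add $a$ to $S$. Remove from $\mathcal A$ every $i$ with $\hat r_i<\gamma-\Delta$.
3. Return $\tau$.

Call a pass *accurate* if $|\hat r_i-r(h_i\mid S)|<\Delta$ for all $i$ after every round.

**Lemma 4.1 (Few pivots cover the population).** *Every pass has $\tau_i>0$ and $\sum_iw_i\tau_i\le d$. A pass is accurate with probability at least $1-2Ne^{-n\Delta^2/3}$. An accurate pass removes every index $i$, and $r(h_i\mid S)<\gamma$ at the time of removal.*

### 4.2 One allocation serves every visible guide

Run two independent passes, with outputs $\tau$ and $\tau'$, and set

$$s_i=\frac{w_i(\tau_i+\tau_i')}{\sum_jw_j(\tau_j+\tau_j')}. \tag{8}$$

A particle filter with access to a guide $U$ would select candidate $i$ with probability $s_i^U=w_iU(h_i)/\sum_jw_jU(h_j)$.

**Proposition 4.2 (Competing with an unknown guide).** *If $U$ is $\Lambda$-visible at $h_i$ and $U(h_i)>0$, then*

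$$\mathbb E\left[\frac{\mathbf 1\{\text{both passes are accurate}\}}{s_i}\right]\le\frac{4d\Lambda}{s_i^U}. \tag{9}$$

The inverse of $s_i$ controls the variance of importance weighting. The loss $4d\Lambda$ does not depend on the population size or on the ranges of the weights and values.

## 5 The complete decoder

Let $q(\cdot\mid h)$ be a proposal with the same support as $p(\cdot\mid h)$.

**Algorithm 2** Shared-future pivot sampling

1. Start with $N$ copies of the empty prefix, each of weight $1/N$.
2. For $t=0,\dots,T-1$:
   - (a) Run two pivot passes and compute $s$ by Eq. (8).
   - (b) Form the next population from $N$ independent draws of $i\sim s$ and $x\sim q(\cdot\mid h_i)$. Each draw gives the prefix $h_ix$ with weight $\dfrac{w_i\,p(x\mid h_i)^\alpha}{N\,s_i\,q(x\mid h_i)}$.
3. Set $\widehat Z=\sum_iw_iR(h_i)$. Return $h_i$ with probability $w_iR(h_i)/\widehat Z$, or any response if $\widehat Z=0$.

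The decoder generates at most $T(N+2dnH)$ steps and makes at most $TN(1+2dn)$ scoring calls. It evaluates $R$ only in line 3, so one population can be reused for different rewards.

Let $\mu$ be the output law, and put

$$\mathrm{Err}=\tfrac12\,\mathbb E\big|\widehat Z/Z-1\big|,\qquad \xi=4NTe^{-n\Delta^2/3}.$$

**Theorem 5.1 (Global sampling with an unknown guide).** *Let $d\ge d(\gamma')$. Let $U$ be any guide, and let $\mathcal G$ be a nonempty set of responses such that $U$ is positive and $\Lambda$-visible at every proper prefix of every response in $\mathcal G$. Then $\mathrm{TV}(\mu,\pi)\le\mathrm{Err}$, and the following bounds hold.*

*(a) Define $\pi_t^U(h)\propto p(h)^\alpha U(h)$ on $\mathcal H_t$, and write $\pi(hx)$ for the target probability of the prefix $hx$. Then*

$$\mathrm{Err}\le\xi+\pi(\mathcal G^c)+\sum_{t=0}^{T-1}\sqrt{\frac{d\Lambda\kappa_t}{N}},\qquad \kappa_t=\sum_{h\in\mathcal H_t,\ x:\ \pi(hx)>0}\frac{\pi(hx)^2}{\pi_t^U(h)\,q(x\mid h)}. \tag{10}$$

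*(b) If $U=V$ and every step of every response in $\mathcal G$ has $\pi(x\mid h)\le Cq(x\mid h)$, then*

$$\mathrm{Err}\le\xi+2\pi(\mathcal G^c)+5\sqrt{\frac{d\Lambda CT}{N}}. \tag{11}$$

If $\pi(x\mid h)\le Cq(x\mid h)$ everywhere, then $\kappa_t\le C(1+\chi^2(\pi_t\|\pi_t^U))$, where $\pi_t$ is the target law on $\mathcal H_t$. The last term in Eq. (10) then gives the bound of Golowich et al. (2026, Theorem 1.1), with $N$ replaced by $N/(d\Lambda)$. Their algorithm evaluates $U$. Here a visible $U$ only has to exist.

Proposition 3.2 supplies such a guide and yields the main result.

**Theorem 5.2 (Sampling without a value function).** *Assume step sufficiency, Eq. (6). Let $C\ge1$ and $\varepsilon\in(0,1)$. Run Algorithm 2 with $q=p$, $H=1$, $\gamma=(1-3\eta)/C$, $\gamma'=(1-4\eta)/C$, an integer $d\ge d(\gamma')$, and*

$$N=\left\lceil\frac{100\,A\,C\,d\,T}{\eta^\alpha\varepsilon^2}\right\rceil,\qquad n=\left\lceil\frac{12C^2}{\eta^2}\log\frac{8NT}{\varepsilon}\right\rceil. \tag{12}$$

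*Then*

$$\mathrm{TV}(\mu,\pi)\le\mathrm{Err}\le\varepsilon+2\delta_C/\eta.$$

*One may take $d=\big\lfloor2C\min\{e^{1+CI/(1-4\eta)},\,K\}\big\rfloor$.*

These budgets do not depend on the alphabet size or on the probability that the base model succeeds. Since $\mathrm{Err}$ is a relative error for $Z$, the decoder can also be started after a candidate opening to estimate its full-horizon value, provided the hypotheses hold from that opening. This is the quantity that determines a position shift for the global target.

The next result applies to individual tokens and requires no coverage assumption.

**Corollary 5.3 (Token-level power sampling).** *Let $R\equiv1$ and let the vocabulary have size $D$. Suppose the prefixes of each length $t<T$ fall into at most $m$ unknown classes such that, for some $A\ge1$:*

1. *if $h,a$ are in the same class, then $p(y\mid h)\le A\,p(y\mid a)$ for every completion $y$;*
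2. *if they are in different classes, then $\sum_y\min\{Q_h(y),Q_a(y)\}\le1/(8mA)$.*

*With $q$ uniform on the support of $p(\cdot\mid h)$, Algorithm 2 attains $\mathrm{TV}(\mu,\pi)\le\varepsilon$ using $d=\lfloor4mA\rfloor$, $N=O(mA^{\alpha+1}DT/\varepsilon^2)$, and $n=O(\log(NT/\varepsilon))$.*

The number of generated tokens is linear in the window length $H$. The window can therefore be made as long as is needed to separate the classes.

## 6 Lower bounds

In this section a decoder has a fixed budget $G$ of generated steps and a fixed finite budget of other calls. The second budget may be arbitrarily large. Both may depend on the stated parameters, but not on the step alphabet. Generation may use any temperature, and a call involving a string of probability zero reports this fact.

The bounds hold for every $\alpha\ge1$ with a binary reward, and for every $\alpha>1$ with $R\equiv1$.

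**Theorem 6.1 (The number of generated steps is nearly optimal).** *Fix integers $C\ge3$ and $B\ge2$ and a rational $\eta\in(0,1/8]$. Put $b=\lceil\log_2B\rceil$ and let $T\ge4(b+4)/\eta$. There is a family of step-Markov instances with $H=1$, $\delta_C=0$, and $d((1-4\eta)/C)\le4(B+C)$, on which total variation error at most $1/4$ requires*

$$G\ge\frac{\eta\,C\,B\,T^2}{600\,(b+4)^2}. \tag{13}$$

*If also $T\ge2B$, the family can be chosen with $I\le\frac{1+\eta}{C}\log B+\log3$.*

For $B\ge C$ and fixed $\eta,\alpha$, this matches the term $NT$ from Theorem 5.2 up to a factor $O(\log^2B)$.

**Corollary 6.2 (The information law).** *Fix $\alpha\ge1$ and an integer $C\ge3$. Let $G^*(I,T)$ be the least generation budget that gives total variation error at most $1/4$ on all step-Markov instances with $\delta_C=0$ and one-step information at most $I$. For every $\zeta>0$, all sufficiently large $I$, and all $T$ sufficiently large in terms of $I$,*

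$$e^{(1-\zeta)CI}\,T^2\le G^*(I,T)\le e^{(1+\zeta)CI}\,T^2. \tag{14}$$

**Sharing is necessary.** Call a decoder *unshared* if it grows a tree from the empty prefix by generation calls and makes no call outside that tree. At each node it may see the text, the probability of each step on the path, and the sorted list of next-step probabilities. It may also evaluate the reward at complete responses. At the level of steps, and without a process reward model, this class includes best-of-$N$, particle filters, tree search with sampled expansions, and Metropolis–Hastings with regenerated suffixes.

**Theorem 6.3 (Exponential gain from sharing).** *Fix $\alpha$. For every $T\ge2$ there is a family of step-Markov instances with $H=1$, $\delta_2=0$, $K\le2$, and $I\le\log2$, on which every unshared decoder with total variation error at most $1/4$ has $G\ge2^{T-2}$. Algorithm 2 attains that error with $O(T^2\log T)$ calls in total.*

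In this family the short-window score $\sum_yp(y\mid h)^\alpha$ used by SFPS is equal for all candidates until the window reaches the last step. The useful information is in *which* futures the candidates have in common.

**Scope.** Some condition such as visibility is unavoidable. For uniform binary steps and a reward on one hidden response, $I=0$ and $\delta_2=0$, yet $\Omega(2^T)$ reward calls are needed. Our lower bounds treat steps as indivisible and use large alphabets. The number of scoring calls has an extra factor $dn$, which we do not claim is necessary. We report no experiments, and $I$ may be large for present language models.

## A Related work

**Guided sampling.** The closest guarantee is that of Golowich et al. (2026), which requires action-level coverage and an evaluable process reward model with bounded $\chi^2$ error. Theorem 5.2 keeps the first condition. It replaces the second by step sufficiency and bounded information, which require no additional model. Rohatgi et al. (2025) and Zhu & Lu (2026) also assume an approximate value function. Foster et al. (2025) exploit token-level coverage under representation assumptions with known features.

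**Training-free decoding.** Power samplers use Markov chains, rollouts, or particles (Karan & Du, 2025; Ji et al., 2026; Azizi et al., 2026; Nguyen et al., 2026). Talwar et al. (2026) report that such samplers remain far from their target at practical budgets. Ahmadi et al. (2026) change resampling to preserve more lineages. We take the candidate–future matrix from SFPS (Anonymous, 2027), but use neither its polar proposal nor its row-sum selection.

**Sharing in Monte Carlo methods.** Random grids, stochastic meshes, and marginal particle filters evaluate sampled states under many predecessors (Rust, 1997; Broadie & Glasserman, 2004; Klaas et al., 2005). For an exactly Markov chain with a given density that dominates all transitions, a mesh already avoids the need for a value function. The smallest domination constant is $K$, known in RL as pushforward coverability. Mhammedi et al. (2024) use it together with a value-function class. We are given no dominating density, we do not require exact Markov structure, and $K$ can be unbounded when $I$ is bounded. Stratified tree sampling and weighted ensembles protect rare states through a supplied partition (Chen, 1992; Huber & Kim, 1996).

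**Borrowed techniques.** Algorithm 2 is an auxiliary particle filter (Pitt & Shephard, 1999) whose first-stage probabilities are new. Serving a family of integrands with one sample is the idea of sensitivity sampling (Langberg & Schulman, 2010). The pivot pass is reminiscent of randomly pivoted Cholesky factorization (Chen et al., 2025). Proposition 2.2 consists of standard facts, including a form of Fano's inequality. The change of measure in Appendix E follows the bandit argument of Auer et al. (2002).

## B Information and visibility

*Proof of Proposition 2.2.* Suppose $h_1,\dots,h_m$ satisfy Eq. (2). Then $\gamma m\le K$ directly.

For the information bound, we may assume $\gamma m\ge1$. Draw $i$ uniformly and $y\sim Q_{h_i}$. Let $E$ be the event that a fixed maximum-likelihood rule recovers $i$ from $y$. It has probability at least $\gamma$ under the joint law, and exactly $1/m$ under the product of the marginals. Apply the variational formula for relative entropy to $\lambda\mathbf 1_E$ with $\lambda\ge0$:

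$$I\ge\lambda\gamma-\log\Big(1+\frac{e^\lambda-1}{m}\Big)\ge\lambda\gamma-\frac{e^\lambda}{m}.$$

Taking $e^\lambda=\gamma m$ gives $I\ge\gamma\log(\gamma m)-\gamma$, which is the first bound in Eq. (3).

For the rank bound, fix $t$ and assign each $y$ to a prefix maximizing $Q_h(y)$. Let $P(h,a)$ be the probability that $y\sim Q_h$ is assigned to $a$. This square stochastic matrix has trace $\sum_y\max_hQ_h(y)$, and its rank is at most that of $(Q_h(y))$. Its eigenvalues have modulus at most one, so its trace is at most its rank. □

*Proof of Proposition 3.2.* Let $r(h\mid S)<\gamma$, so $S$ is nonempty. For $p(x\mid h)>0$, put $u(x)=\min\{1,e_S(x)/p(x\mid h)\}$. Then

$$\sum_xp(x\mid h)(1-u(x))=r(h\mid S)<\gamma.$$

Separating the excessive steps from the others gives

$$\mathbb E_{\pi(\cdot\mid h)}[1-u]\le\eta+C\gamma=1-2\eta.$$

Hence $\tilde u=u\,\mathbf 1\{u\ge\eta\}$ has mean at least $\eta$ under $\pi(\cdot\mid h)$.

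For each $x$ with $\tilde u(x)>0$, choose $a_x\in S$ attaining $e_S(x)$. Then $p(x\mid a_x)\ge\tilde u(x)p(x\mid h)\ge\eta p(x\mid h)$, so Eq. (6) applies. By the recursion $V(a)=\sum_xp(x\mid a)^\alpha V(ax)$ and Jensen's inequality,

$$\sum_{a\in S}V(a)\ge\sum_{x:\tilde u(x)>0}p(x\mid a_x)^\alpha V(a_xx)\ge\frac1A\sum_x\tilde u(x)^\alpha p(x\mid h)^\alpha V(hx)=\frac{V(h)}A\,\mathbb E_{\pi(\cdot\mid h)}[\tilde u^\alpha]\ge\frac{\eta^\alpha}{A}V(h).$$

□

## C Analysis of the pivot pass

*Proof of Eq. (7).* For nonnegative numbers $u,v,z$,

$$(u-z)_+-(u-\max\{z,v\})_+=(\min\{u,v\}-z)_+.$$

Both sides vanish if $\min\{u,v\}\le z$. Otherwise the left side is $u-z-(u-v)_+=\min\{u,v\}-z$. Substitute $u=Q_h(y)$, $v=Q_a(y)$, $z=e_S(y)$, and sum over $y$. □

*Proof of Lemma 4.1.* Every index is in $\mathcal A$ in the first round, so $\tau_i>0$. Each round adds exactly one to $\sum_iw_i\tau_i$.

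We use the inequality of Freedman (1975). Suppose a martingale starts at zero, has increments bounded in absolute value by $c$, and has total conditional variance at most $v$. Then its absolute value ever reaches $\Delta$ with probability at most $2\exp(-\Delta^2/(2v+2c\Delta/3))$.

Fix $i$ and reveal the pivots and futures in order. By Eq. (7), the error $\hat r_i-r(h_i\mid S)$ at the end of each round is the value of a martingale with one increment per future. Each increment is bounded by $1/n$. Since $0\le\phi_{h_i}\le1$, its conditional variance is at most $\mathbb E\phi_{h_i}/n^2$. The means $\mathbb E\phi_{h_i}$, one per round, telescope to at most one by Eq. (7). So the total conditional variance is at most $1/n$. As $\Delta\le1/2$, the error ever reaches $\Delta$ with probability at most $2e^{-n\Delta^2/3}$. A union bound over $i$ proves the accuracy claim.

In an accurate pass, an index that remains in $\mathcal A$ has true residual greater than $\gamma-2\Delta=\gamma'$. Thus each pivot is a new prefix, and it increases $\sum_ye_S(y)$ by more than $\gamma'$. If an index remained after $d$ rounds, adding its prefix to $S$ would give $d+1$ prefixes satisfying Eq. (2) at level $\gamma'$. This contradicts $d\ge d(\gamma')$. Finally, removal requires $\hat r_i<\gamma-\Delta$, which implies $r(h_i\mid S)<\gamma$. □

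*Proof of Proposition 4.2.* Put $Y=\sum_jw_jU(h_j)$ and $\lambda=\Lambda Y/U(h_i)$. In one pass, let $\mathcal A_\ell$ be the set $\mathcal A$ at the start of round $\ell$, and let $a_\ell$ be that round's pivot. Define the clock

$$c_\ell=\sum_{k\le\ell}\frac1{w(\mathcal A_k)}.$$

It is determined before $a_\ell$ is drawn, and the conditional mean of $U(a_\ell)$ is at most $Y/w(\mathcal A_\ell)$. Summing over the rounds performed gives, for every $u>0$,

$$\mathbb E\sum_\ell\mathbf 1\{c_\ell\le u\}\,U(a_\ell)\le Y\,\mathbb E\sum_\ell\frac{\mathbf 1\{c_\ell\le u\}}{w(\mathcal A_\ell)}\le uY. \tag{C.1}$$

Suppose the pass is accurate and $\tau_i\le u$. By Lemma 4.1, index $i$ is removed in some round $\ell$, and $c_\ell=\tau_i\le u$. The first $\ell\le d$ pivots leave $h_i$ a residual below $\gamma$. By visibility, their guide values sum to at least $U(h_i)/\Lambda$. Markov's inequality and Eq. (C.1) therefore give

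$$\mathbb P(\text{the pass is accurate and }\tau_i\le u)\le\lambda u.$$

Let $E$ be the event that both passes are accurate. Independence gives $\mathbb P(E,\ \tau_i+\tau_i'\le u)\le\min\{1,\lambda^2u^2\}$. Hence

$$\mathbb E\frac{\mathbf 1_E}{\tau_i+\tau_i'}\le\int_0^\infty\min\{1,\lambda^2/v^2\}\,dv=2\lambda.$$

The denominator in Eq. (8) is at most $2d$. So $\mathbb E[\mathbf 1_E/s_i]\le4d\lambda/w_i=4d\Lambda/s_i^U$. □

The second pass is used only to make the last integral converge.

## D Convergence to the global target

### D.1 Proof of Theorem 5.1

Rescale $R$ so that $Z=1$. Write $(h_{t,i},w_{t,i})$ for the population of length $t$, and $\mathcal F_t$ for the history up to its creation.

**Unbiasedness.** Condition on $\mathcal F_t$ and on the two passes at level $t$, whether accurate or not. For any function $f$, the conditional mean of $\sum_iw_{t+1,i}f(h_{t+1,i})$ is

$$\sum_iw_{t,i}\sum_xp(x\mid h_{t,i})^\alpha f(h_{t,i}x). \tag{D.1}$$

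By induction,

$$\mathbb E\sum_iw_{t,i}f(h_{t,i})=\sum_{h\in\mathcal H_t}p(h)^\alpha f(h). \tag{D.2}$$

**Reduction to the normalizer.** For a set $E$ of responses, let $\widehat Z(E)$ be the part of $\widehat Z$ contributed by $E$. Its mean is $\pi(E)$, and $0\le\widehat Z(E)\le\widehat Z$. Therefore

$$\pi(E)-\mu(E)\le\mathbb E\big[\widehat Z(E)(1-1/\widehat Z);\ \widehat Z>0\big]\le\mathbb E(\widehat Z-1)_+.$$

Since $\mathbb E\widehat Z=1$, this proves

$$\mathrm{TV}(\mu,\pi)\le\mathrm{Err}=\mathbb E(1-\widehat Z)_+. \tag{D.3}$$

**One-step variance.** Let $V^\circ$ be the value for the reward $R\mathbf 1_{\mathcal G}$, and put

$$\Psi(h)=\sum_x\frac{p(x\mid h)^{2\alpha}V^\circ(hx)^2}{q(x\mid h)}.$$

This vanishes unless $h$ is a prefix of a response in $\mathcal G$. With $0/0=0$, define

$$X_t=\sum_iw_{t,i}V^\circ(h_{t,i}),\qquad Y_t=\sum_iw_{t,i}U(h_{t,i}),\qquad \Phi_t=\sum_iw_{t,i}\frac{\Psi(h_{t,i})}{U(h_{t,i})}.$$

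By Eq. (D.1), $X_t$ is a martingale. It has $X_0=\pi(\mathcal G)$ and $X_T\le\widehat Z$, so $\mathrm{Err}\le\mathbb E(1-X_T)_+$.

Let $\iota_t$ indicate that both passes at level $t$ are accurate. It is determined before the next population is drawn. Hence

$$\Gamma_t=\sum_{k<t}\iota_k(X_{k+1}-X_k)$$

is also a martingale. By Lemma 4.1, with probability at least $1-\xi$ all passes are accurate, and then $X_t=X_0+\Gamma_t$ for all $t$.

Given $\mathcal F_t$ and the passes, $X_{t+1}$ is a sum of $N$ independent, identically distributed terms. Its conditional variance is at most $N^{-1}\sum_iw_{t,i}^2\Psi(h_{t,i})/s_i$. Proposition 4.2 applies to every nonzero term, and gives

$$\mathbb E\big[(\Gamma_{t+1}-\Gamma_t)^2\mid\mathcal F_t\big]\le\frac{4d\Lambda}{N}\,Y_t\,\Phi_t. \tag{D.4}$$

**Part (a).** By Eq. (D.2) and $p(hx)^\alpha V^\circ(hx)\le\pi(hx)$,

$$\mathbb EY_t\cdot\mathbb E\Phi_t=\sum_{h,x}\frac{\big(p(hx)^\alpha V^\circ(hx)\big)^2}{\pi_t^U(h)\,q(x\mid h)}\le\kappa_t.$$

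Conditional Jensen and Cauchy–Schwarz turn Eq. (D.4) into $\mathbb E|\Gamma_{t+1}-\Gamma_t|\le2\sqrt{d\Lambda\kappa_t/N}$. Since $(1-X_T)_+\le1$ and $\mathbb E\Gamma_T=0$,

$$\mathrm{Err}\le\xi+\pi(\mathcal G^c)+\mathbb E(-\Gamma_T)_+=\xi+\pi(\mathcal G^c)+\tfrac12\mathbb E|\Gamma_T|.$$

Summing the increments proves Eq. (10).

**Part (b).** If $V^\circ(hx)>0$, then $hx$ lies on a response in $\mathcal G$, so $p(x\mid h)^\alpha V^\circ(hx)/q(x\mid h)\le CV(h)$. Thus $\Psi\le CVV^\circ$ and $\Phi_t\le CX_t$.

Because $U=V$, the process $Y_t-X_t$ is a nonnegative martingale with mean $\pi(\mathcal G^c)$. By Doob's maximal inequality, it ever exceeds one with probability at most $\pi(\mathcal G^c)$.

Let $\sigma$ be the first $t<T$ with $X_t>2$ or $Y_t-X_t>1$, and let $\sigma=T$ if there is none. For $t<\sigma$ we have $Y_t\Phi_t\le6C$. Equation (D.4) gives

$$\mathbb E\Gamma_\sigma^2\le24\,d\Lambda CT/N.$$

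Outside an event of probability at most $\xi+\pi(\mathcal G^c)$, all passes are accurate and $Y_t-X_t\le1$ throughout. In that case

$$(1-X_T)_+\le\pi(\mathcal G^c)+|\Gamma_\sigma|.$$

Indeed, if $\sigma=T$ this follows from $X_T=\pi(\mathcal G)+\Gamma_T$. If $\sigma<T$, then $X_\sigma>2$, so $\Gamma_\sigma>1$. Taking expectations and using $\sqrt{24}<5$ proves Eq. (11). □

### D.2 Proof of Theorem 5.2

Call a proper prefix $h$ with $V(h)>0$ *risky* if excessive steps have probability greater than $\eta$ under $\pi(\cdot\mid h)$. Let $\mathcal G$ consist of the responses in the support of $\pi$ with no excessive step and no risky prefix.

Let $z$ be the target probability of meeting a risky prefix. Condition on the first such prefix. The next step is excessive with probability greater than $\eta$, so $\eta z\le\delta_C$. For the same reason, responses with a risky prefix but no excessive step have probability at most $(1-\eta)z$. Hence

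$$\pi(\mathcal G^c)\le\delta_C+(1-\eta)z\le\delta_C/\eta.$$

If $\mathcal G$ is empty, the claimed bound exceeds one and follows from Eq. (D.3). Otherwise Proposition 3.2 lets us apply Theorem 5.1(b) with $\Lambda=A\eta^{-\alpha}$. Here $\Delta=\eta/(2C)$. The choices in Eq. (12) make both $\xi$ and the square-root term at most $\varepsilon/2$. The stated value of $d$ follows from Eq. (3) and $1/\gamma'\le2C$. □

### D.3 Proof of Corollary 5.3

Summing condition 1 over the later tokens gives $Q_h\le AQ_a$ within each class. Choosing one representative per class shows that $K\le mA$. Take $\gamma=1/2$ and $\gamma'=1/4$, so that $d=\lfloor4mA\rfloor\ge d(\gamma')$.

If $|S|\le d$ and $S$ misses the class of $h$, condition 2 gives

$$r(h\mid S)\ge1-\sum_{a\in S}\sum_y\min\{Q_h(y),Q_a(y)\}\ge\tfrac12.$$

If $S$ contains a member $a$ of that class, condition 1 gives $V(h)\le A^\alpha V(a)$. Thus $V$ is $A^\alpha$-visible everywhere. The uniform proposal satisfies $\pi(x\mid h)\le Dq(x\mid h)$. Apply Theorem 5.1(b) with $\mathcal G=\mathcal H_T$ and $C=D$. □

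## E Hard instances

### E.1 Construction

Put $\rho=(1+\eta)/C\le3/8$. Each prefix is either *dead* or in one of the *live* states of its level. Its last step determines its state, and different levels use different steps. Let $M$ be a large integer for which all set sizes below are integers.

Before the last step, every state draws uniformly from $M$ steps. Each level has a pool of $M$ steps that lead to the dead state, and the dead state uses the whole pool. A live state has one or two *private* sets of $\rho M$ steps each, which no other state uses. It fills the rest of its support with an initial segment of the pool. There are three phases.

1. **Routing.** The live states form a rooted tree with $B$ leaves, all at depth $\ell$. Each internal node has one or two children. It has one private set per child, whose steps all lead to that child. For the first claim of Theorem 6.1, take $\ell=b$. For the information claim, take $\ell=B-1$ and let exactly one node split at each level.
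2. **Testing.** For the next $m=T-1-\ell$ steps there are $B$ live branches, one per leaf, each with one private set per level. In an ordinary branch, $M/C$ private steps stay in the branch and the others lead to the dead state. In one special branch $J$, $(1+\theta)M/C$ private steps stay, where $\theta=(b+4)/m$.
3. **Last step.** A live state emits a fixed step $\star$. The dead state draws uniformly from $M$ other steps.

The assumptions on $T$ give $m\ge T/2$ and $\theta\le\eta/2$, so the staying steps fit inside the private set. The reward is either the indicator of $\star$, or $R\equiv1$ with $\alpha>1$. Finally, name all steps other than $\star$ by a uniformly random injection into an alphabet of size $M^2$. The family consists of all choices of $M$, $J$, and names. Every member is step-Markov.

### E.2 Parameters of the construction

**Coverage.** At length $T-1$, a live prefix has value one and a dead prefix has value $0$ or $M^{1-\alpha}$. By backward induction, the dead state has the least value at each level. Before the last step, $\pi(x\mid h)/p(x\mid h)$ equals $V(hx)$ divided by the mean value of the $M$ children. This ratio is at most one for a dead child. Each live successor accounts for at least a $1/C$ fraction of the children, so its ratio is at most $C$. At the last step the ratio is one. Hence $\delta_C=0$.

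**Distinguishability.** Each level has at most $B$ private sets, so $K\le2+\rho B$. Equation (3) gives $d((1-4\eta)/C)\le2C(2+\rho B)\le4(B+C)$.

**Information.** Suppose at most one state splits at each level. For any law $\bar Q$, the mutual information at that level is at most $\max_h\mathrm{KL}(Q_h\|\bar Q)$. Let $\bar Q$ be the equal mixture of the uniform law on the pool, the uniform law on all private steps of the level, and the law of the splitting state. If no state splits, use the pool again as the third component.

The dead and splitting states then have divergence at most $\log3$. Every other live state has divergence at most $(1-\rho)\log3+\rho\log(3B)$. The last step has only two possible laws. Thus $I\le\rho\log B+\log3$.

**Target mass.** All responses ending in $\star$ have the same score. Branch $J$ contains $(1+\theta)^m\ge2^{\theta m}\ge16B$ times as many of them as an ordinary branch. Dead responses have target mass zero under the binary reward, and at most $C^TM^{1-\alpha}$ under $R\equiv1$. For large $M$, the target therefore gives probability at least $0.9$ to finishing live in branch $J$.

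### E.3 Proof of Theorem 6.1

Fix a decoder and its budgets. All $o(1)$ terms refer to $M\to\infty$. The *type* of a step consists of its level, the states that can emit it, and the state to which it leads. Types determine the answers to all scoring and reward calls on strings made of generated steps and $\star$.

Consider an ideal experiment in which each generation call draws a type independently from the correct law. Unless the step is $\star$, it receives a fresh random name. Any other name that has not been generated is treated as having probability zero, including in the final output.

The real and ideal experiments can be coupled to agree unless a step other than $\star$ is generated twice, or the decoder guesses the name of an ungenerated step. Each generation is uniform on $M$ steps, only $O(M)$ of the $M^2$ names are in use, and the budgets are fixed. So the coupling fails with probability $o(1)$.

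In the ideal experiment, let $\hat J$ be the branch in which the output finishes live, and let $\hat J=1$ if there is none. Let $P_j$ be the law of the transcript, including types and the decoder's randomness, when $J=j$. An error of at most $1/4$ implies, for large $M$,

$$P_j(\hat J=j)\ge0.9-0.25-o(1)\ge0.6.$$

Let $P_0$ be the corresponding law with no special branch. The laws $P_0$ and $P_j$ differ only at generation calls made in the testing phase of branch $j$. Such a call gives a staying step, a private step leading to the dead state, or a pool step. The probabilities under $P_0$ and $P_j$ are, respectively,

$$\Big(\frac1C,\ \frac\eta C,\ 1-\rho\Big)\qquad\text{and}\qquad\Big(\frac{1+\theta}C,\ \frac{\eta-\theta}C,\ 1-\rho\Big).$$

Given this outcome, the remaining information has the same law in both experiments. Bounding relative entropy by the $\chi^2$ divergence, one call contributes at most

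$$\frac{\theta^2}{C}\Big(\frac1{1+\theta}+\frac1{\eta-\theta}\Big)\le\frac{3\theta^2}{\eta C}.$$

Let $G_j$ count these calls, so $\sum_jG_j\le G$. The chain rule gives $\mathrm{KL}(P_0\|P_j)\le3\theta^2\,\mathbb E_0G_j/(\eta C)$. By Pinsker's inequality and concavity of the square root,

$$0.6\le\frac1B\sum_jP_j(\hat J=j)\le\frac1B+\sqrt{\frac{3\theta^2G}{2\eta CB}}.$$

Since $B\ge2$, we obtain $G\ge\eta CB/(150\,\theta^2)$. Substituting $\theta\le2(b+4)/T$ proves Eq. (13). □

### E.4 Proof of Corollary 6.2

Choose a rational $\eta\in(0,1/8]$ with $1/(1-4\eta)<1+\zeta$ and $1/(1+\eta)>1-\zeta$. Theorem 5.2 with $A=1$ and $\varepsilon=1/4$ gives

$$G^*(I,T)=O\big(e^{CI/(1-4\eta)}\,(T^2+TI)\big),$$

with a constant depending only on $C,\alpha,\eta$.

For the lower bound, take $B=\lfloor\exp(C(I-\log3)/(1+\eta))\rfloor$ and $T\ge\max\{2B,\,4(b+4)/\eta\}$. The second family in Theorem 6.1 has information at most $I$, so

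$$G^*(I,T)=\Omega\big(e^{CI/(1+\eta)}\,T^2/I^2\big).$$

For large $I$, the strict inequalities in the choice of $\eta$ absorb the constants and the powers of $I$. □

### E.5 Proof of Theorem 6.3

Use a single live state and no routing. For the first $T-1$ steps, the live state draws uniformly from $M$ private steps, half of which remain live. The dead state draws from its pool. The last step, reward, and random names are as in Appendix E.1.

There are at most two next-step laws per level, so $K\le2$ and $I\le\log2$. The arguments of Appendix E.2 give $\delta_2=0$, and show that the target ends in $\star$ with probability $1-o(1)$. Theorem 5.2 applies with $d=O(1)$, $N=O(T)$, and $n=O(\log T)$. This proves the upper bound.

For an unshared decoder, use the coupling from Appendix E.3. In the ideal experiment, every generation call before the last step creates a child with a fresh name and an independent hidden fair coin. A node is live exactly when all coins on its path are heads. All these steps have probability $1/M$. Until a live node of depth $T-1$ is created, the decoder therefore sees what it would see if every node of that depth were declared dead.

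The run in which those nodes are declared dead is independent of the coins, and it creates at most $G$ of them. Each is actually live with probability $2^{1-T}$. So the decoder creates a live node of depth $T-1$ with probability at most $G\,2^{1-T}$.

A valid response ending in $\star$ has, at position $T-1$, a step that only a live prefix emits and that leads to a live prefix. Except with probability $o(1)$, the decoder must have generated that step, and hence created such a node. An error of at most $1/4$ thus requires $G\,2^{1-T}\ge3/4-o(1)$. For large $M$ this gives $G\ge2^{T-2}$. □
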